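# Noisy Quantum Circuits as Randomized Response: Pure Privacy and Entanglement Breaking at Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in a quantum computer hides its input, and it also destroys the computation. Which of the two happens first in a large device is a basic question of quantum differential privacy. Existing guarantees of pure privacy for general circuits under weak local noise require a depth that grows with the number of qubits.

We prove an exact normal form for noisy circuits with unital gates. Beyond a depth logarithmic in the size of its light cones, such a circuit equals a simple protocol: choose random disjoint clusters of qubits, measure one bit from each, apply randomized response, and prepare a state from the result. On a lattice of fixed dimension with depolarizing noise of any rate $p>0$, every circuit is therefore exactly entanglement breaking after depth $O(p^{-1}\log(1/p))$. It is $(\epsilon,0)$-differentially private, for arbitrary entangled inputs, after depth $O(p^{-1}\log(1/(p\epsilon)))$. Neither depth depends on the number of qubits, and the second is optimal. The results extend to all strictly contractive qubit noise that is sufficiently close to unital.

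## I. Introduction

Differential privacy is normally obtained by adding noise on purpose. Quantum hardware supplies noise anyway, which has raised the hope that it also supplies privacy [1], [2], [4]. A channel $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\operatorname{Tr}M\mathcal A(\rho)\le e^\epsilon\operatorname{Tr}M\mathcal A(\sigma)+\delta$$
for all $0\le M\le\mathbb 1$ and all neighbouring inputs $\rho\sim\sigma$. Here two states are neighbours if they agree after one qubit is traced out. This includes states related by a single-qubit operation [3], [5]. We consider the strongest case, $\delta=0$, known as pure privacy.

Hirche, Rouzé and Stilck França [1] asked how the depth at which a noisy circuit becomes private compares with the depth at which it becomes useless. For global depolarizing noise they found that $\delta$ reaches zero after finitely many layers. For local noise on $k$ qubits, their bound allows arbitrary layers but reaches zero only at a depth exponential in $k$. Refined bounds for noisy channels appear in [5], [6]. A circuit without fresh ancillas, however, is already useless at depth $O(p^{-1}\log k)$ [7]. These results therefore leave the comparison open for large devices.

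We settle it for lattices, where privacy comes first, and for unrestricted connectivity, where the two depths have the same order. The positive answer comes from an identity between channels: a sufficiently deep noisy circuit *is* a randomized response protocol on small clusters. The same identity shows that a lattice device without fresh ancillas loses all entanglement with the outside in a time independent of its size.

The closest earlier work concerns classical simulation. Decompositions into independent clusters were known for noise above a threshold [9] and for non-universal gate sets [10]. For general lattice circuits, Nelson, Rajakumar and Gullans [11] showed that local regions become almost maximally mixed at constant depth, and gave evidence for a percolation mechanism. With Pinsker's inequality, their estimate yields privacy with $\delta>0$. Nelson, Rajakumar, Yin, Zhang and Gullans [12] then obtained an approximate classical sampler at depth $\Theta(p^{-1}\log p^{-1})$, by combining a polymer expansion of the output state with hypercontractivity. We take that combination from them.

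An additive approximation gives neither $\delta=0$ nor exact entanglement breaking. We therefore expand the whole channel, bound each term as a sum of input–output products, and use Shearer's measure [13], [14] to turn the signed expansion into a convex combination. The conclusion is a dynamical counterpart of the separability of high-temperature Gibbs states [15]. Strong *local* differential privacy is also known to break entanglement [16], but it concerns all pairs of inputs and is not reached at a depth independent of $k$.

The paper is organized as follows.

- Section II expands a noisy circuit into polymers and bounds their weights. The only geometric information used is the size of the light cones.
- Section III proves the normal form, Theorem III.2. It implies entanglement breaking, pure privacy, and amplification of the privacy of whatever follows the circuit.
- Section IV treats lattices with unital and weakly non-unital noise, proves that the privacy depth is optimal, and shows that it becomes $\Theta(p^{-1}\log k)$ without geometric locality.

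**Notations:** We write $[k]=\{1,\dots,k\}$ and use natural logarithms. The letter $P$ denotes a Pauli string, with support $\operatorname{supp}P$ and weight $|P|$, and $\boldsymbol\sigma$ is the vector of Pauli matrices. With $\tau$ the normalized trace, we set $\langle O,O'\rangle=\tau(O^\dagger O')$ and $\|O\|_q=\tau(|O|^q)^{1/q}$. Thus $\|\cdot\|_\infty$ is the operator norm. The adjoint of a map $\Phi$ is $\Phi^*$. The channel $\mathcal E_S$ replaces the qubits in $S$ by maximally mixed ones. It is the orthogonal projection onto the span of the Pauli strings that are trivial on $S$. The qubit depolarizing channel is $\mathcal D_p=(1-p)\,\mathrm{id}+p\,\mathcal E$.

## II. A polymer expansion for noisy circuits

As in [1], we consider layered algorithms on $k$ qubits,
$$\mathcal A=\mathcal N_n\circ\mathcal C_n\circ\dots\circ\mathcal N_1\circ\mathcal C_1 .$$

**Definition II.1.** Let $0<r<1$ and $\beta\ge0$. We call $\mathcal A$ an *$(r,\beta)$-noisy circuit* of depth $n$ if the following hold.

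- Each $\mathcal C_t$ is a tensor product of unital channels, called gates, over the blocks of some partition of $[k]$.
- Each $\mathcal N_t$ is a tensor product of qubit channels, each of the form
$$\mathbb 1\mapsto\mathbb 1+b\cdot\boldsymbol\sigma,\qquad w\cdot\boldsymbol\sigma\mapsto(Tw)\cdot\boldsymbol\sigma,\qquad\|T\|\le r,\quad|b|\le\beta .$$

Gates may be arbitrary unitaries, and the noise may vary with the qubit and the layer. Depolarizing noise has $r=1-p$ and $\beta=0$.

For $S\subseteq[k]$ put $S^{(n)}=S$, and let $S^{(t-1)}$ be the union of the gates of $\mathcal C_t$ that meet $S^{(t)}$. The light cone of the output qubit $j$ is $K_j=\{j\}^{(0)}$. We say that the *light cones are bounded by* $V\ge1$ if every $K_j$ has at most $V$ elements and every qubit lies in at most $V$ of the sets $K_j$. One can always take $V=k$. Our estimates are governed by
$$\theta:=125\,V^{16}\left(r^{\,n-2}+\frac{n\beta}{r}\right).\tag{II.1}$$

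We represent a map by its kernel
$$J(\Phi)=\sum_P\Phi^*(P)\otimes P ,$$
an operator on input and output. Up to normalization and a partial transpose this is the Choi matrix. It determines $\Phi$, is linear in $\Phi$, and is multiplicative under tensor products.

Call $I\subseteq[k]$ *independent* if the cones $K_j$, $j\in I$, are pairwise disjoint. Define
$$N_j=\{j'\ge j:K_{j'}\cap K_j\ne\emptyset\},\qquad W_j=\bigcup_{j'\in N_j}K_{j'},$$
and put $N(I)=\bigcup_{j\in I}N_j$ and $W(I)=\bigcup_{j\in I}W_j$. Then $I\subseteq N(I)\subseteq W(I)=N(I)^{(0)}$. For independent $I$ let
$$J_I=\sum_{P:\ I\subseteq\operatorname{supp}P\subseteq N(I)}\mathcal A^*(P)\otimes P .\tag{II.2}$$
This operator acts only on the input and output qubits in $W(I)$.

A *polymer* is a nonempty independent set $I$ for which the intersection graph of the sets $W_j$, $j\in I$, is connected. A family of polymers is *compatible* if the sets $W(I)$ are pairwise disjoint. Indexing a cluster by a sparse subset is a device familiar from the algorithmic local lemma [17].

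**Lemma II.2.** *We have*
$$J(\mathcal A)=\sum_{\mathcal Q\ \mathrm{compatible}}\ \prod_{I\in\mathcal Q}J_I ,\tag{II.3}$$
*where the empty family contributes $\mathbb 1$. Moreover $|W(I)|\le V^3|I|$. For each qubit $i$, at most $V^3(eV^6)^{s-1}$ polymers satisfy $|I|=s$ and $i\in W(I)$.*

*Proof.* Scan a set $\Gamma\subseteq[k]$ in increasing order, and keep an element if its cone is disjoint from the cones of all elements kept so far. By induction along the scan, the result is a given independent set $I$ exactly when $I\subseteq\Gamma\subseteq N(I)$. Each Pauli string therefore occurs in exactly one of the sums (II.2), and $J(\mathcal A)=\sum_IJ_I$.

Splitting an independent set into connected components gives a compatible family. Conversely, the union of a compatible family is independent, since $K_j\subseteq W_j$. If the supports of $P$ and $P'$ have disjoint light cones, no gate acts on both during the backward evolution, so $\mathcal A^*(PP')=\mathcal A^*(P)\mathcal A^*(P')$. Hence $J_I$ factorizes over the components of $I$, which proves (II.3).

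Each cone meets at most $V^2$ cones, itself included. Thus $|W_j|\le V^3$, and each qubit lies in at most $V^3$ of the sets $W_j$. Their intersection graph has degree at most $V^6$, and the count follows from Lemma A.2. ∎

To bound $J_I$ we use hypercontractivity, in a form that allows maps which are not channels. Write $\mathcal D=\mathcal D_{1-r}$. Call a Hermiticity-preserving linear map $\mathcal M$ on one qubit *admissible* if $\mathcal M$ and $\mathcal M^*$ are completely contractive for $\|\cdot\|_\infty$, and $\mathcal D^{-1}\mathcal M$ and $\mathcal D^{-1}\mathcal M^*$ are contractive for $\|\cdot\|_2$. For unital channels, a comparison with $\mathcal D$ is also used in [18].

**Lemma II.3.** *Let $\Phi$ act on $v$ qubits. Suppose it is a composition of unital channels and $m$ layers, each a tensor product of $v$ admissible maps. Then*
$$\|\Phi(O)\|_\infty\le2^{vr^m/2}\|O\|_2 ,$$
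*and the same holds for $\Phi^*$.*

*Proof.* A layer $\mathcal M$ is a $\|\cdot\|_2$-contraction followed by $\mathcal D^{\otimes v}$. Since $2/r\le1+r^{-2}$, Lemma A.1 gives $\|\mathcal M\|_{2\to2/r}\le1$. Complete contractivity gives $\|\mathcal M\|_{\infty\to\infty}\le1$. By Riesz–Thorin interpolation, $\|\mathcal M\|_{q\to q/r}\le1$ for all $q\ge2$.

Unital channels contract every $\|\cdot\|_q$. Hence $\|\Phi(O)\|_q\le\|O\|_2$ for $q=2r^{-m}$, and we conclude with $\|\cdot\|_\infty\le2^{v/q}\|\cdot\|_q$. The hypotheses are invariant under taking adjoints. ∎

The next proposition is the main estimate. The middle part of the circuit has a small sum of singular values. The first and last parts turn its singular vectors into operators of bounded operator norm.

**Proposition II.4.** *Suppose $\theta\le\frac12$. For every polymer $I$ there is a finite decomposition*
$$J_I=\sum_ac_a\,B_a\otimes A_a,\qquad c_a\ge0,\qquad\sum_ac_a\le\Big(\frac{\theta}{10V^9}\Big)^{|I|},$$
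*where $A_a,B_a$ are Hermitian operators on $W(I)$ of operator norm at most one, and $\operatorname{Tr}A_a=0$.*

*Proof.* Write $s=|I|$, $W=W(I)$ and $v=|W|\le V^3s$. Gates of $\mathcal C_t$ that do not meet $N(I)^{(t)}$ have no effect on (II.2). We replace them by identities and regard $\mathcal A$ as a circuit on $W$. The sets $\{j\}^{(t)}$, $j\in I$, are unchanged.

Let $m\ge0$ be the least integer with $r^m\le V^{-3}$, and put $\ell=n-2m$. Then
$$r^\ell\le V^6r^{n-2}<1,\tag{II.4}$$
so $\ell\ge1$.

*Step 1: separating the non-unital part.* Put $\mu=\beta/r$. Write each qubit noise channel as $\mathcal N=\mathcal N^0+\mu\mathcal N^1$. Here $\mathcal N^0$ has the same matrix $T$ and no shift, while $\mathcal N^1(O)=\tau(O)\,b'\cdot\boldsymbol\sigma$ with $\mu b'=b$ and $|b'|\le r$.

Both maps are admissible. The conditions on $\|\cdot\|_2$ can be read off in the Pauli basis. With $\Theta(O)=\sigma_yO^{\mathsf T}\sigma_y$ we have $\mathcal N^0=\frac12(\mathcal N+\Theta\mathcal N\Theta)$, so $\mathcal N^0$ and its adjoint are unital channels. The map $\mathcal N^1$ and its adjoint are compositions of $\mathcal E$ with multiplication by $b'\cdot\boldsymbol\sigma$, so they are completely contractive too.

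Expanding all noise channels gives
$$\mathcal A=\sum_{S\subseteq W\times[n]}\mu^{|S|}\mathcal A_S ,$$
where $\mathcal A_S$ has $\mathcal N^1$ at the locations in $S$ and $\mathcal N^0$ elsewhere. Fix $S$ and denote the noise layers of $\mathcal A_S$ by $\mathcal M_t$. Let $I_S$ be the set of $j\in I$ for which $S$ avoids $K_j\times[n]$.

*Step 2: singular values.* Let $\mathcal H_t$ be the real Hilbert space of Hermitian operators $O$ on $W$ such that
$$\mathcal E_{\{j\}^{(t)}}(O)=0\qquad\text{for all }j\in I_S .$$
It is spanned by the Pauli strings whose support meets each of these sets.

The map $\mathcal M_t^*$ preserves $\mathcal H_t$, because its factors on $K_j$, $j\in I_S$, are unital and trace preserving. The map $\mathcal C_t^*$ sends $\mathcal H_t$ into $\mathcal H_{t-1}$. Indeed, $\{j\}^{(t-1)}$ contains $\{j\}^{(t)}$ and is a union of unital gates, so $\mathcal E_{\{j\}^{(t-1)}}$ annihilates $\mathcal H_t$ and commutes with $\mathcal C_t^*$.

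The map $\mathcal C_t^*\mathcal M_t^*:\mathcal H_t\to\mathcal H_{t-1}$ is therefore $\mathcal D^{\otimes v}|_{\mathcal H_t}$ composed on both sides with contractions. The sum of the $\ell$-th powers of its singular values is at most
$$\sum_{P\in\mathcal H_t}r^{\ell|P|}\le(3Vr^\ell)^{|I_S|}(1+3r^\ell)^v=:L_S .$$
For the inequality, choose one qubit of $\operatorname{supp}P$ in each of the disjoint sets $\{j\}^{(t)}$, $j\in I_S$, and sum freely over the other qubits.

Write $\mathcal A_S=\Phi_3\Phi_2\Phi_1$, with $m$, $\ell$ and $m$ layers respectively. By Hölder's inequality for Schatten norms, the singular values $\lambda_a$ of $\Phi_2^*:\mathcal H_{n-m}\to\mathcal H_m$ sum to at most $L_S$. Choose a singular value decomposition
$$\Phi_2^*(O)=\sum_a\lambda_a\langle F_a,O\rangle\,G_a,\qquad O\in\mathcal H_{n-m},$$
with $F_a,G_a$ Hermitian and $\|F_a\|_2=\|G_a\|_2=1$.

*Step 3: operator norms.* The orthogonal projection onto the span of the Pauli strings in (II.2) is
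$$\Pi=\mathcal E_{W\setminus N(I)}\prod_{j\in I}(\mathrm{id}-\mathcal E_j),\qquad\|\Pi\|_{\infty\to\infty}\le2^s .$$
Each such string lies in $\mathcal H_n$, so its image under $\Phi_3^*$ lies in $\mathcal H_{n-m}$. Consequently
$$\sum_{P:\ I\subseteq\operatorname{supp}P\subseteq N(I)}\mathcal A_S^*(P)\otimes P=\sum_a\lambda_a\,\Phi_1^*(G_a)\otimes\Pi\Phi_3(F_a).$$
The second factors are traceless, since $I\ne\emptyset$. By Lemma II.3 and $vr^m\le s$,
$$\|\Phi_1^*(G_a)\|_\infty\,\|\Pi\Phi_3(F_a)\|_\infty\le2^{vr^m}2^s\le4^s .$$

*Step 4: summing over $S$.* After normalizing the factors, we have a decomposition of $J_I$ of total weight at most $4^s\sum_S\mu^{|S|}L_S$. The sum factorizes over the disjoint sets $K_j\times[n]$, $j\in I$, and the remaining locations. A set $K_j\times[n]$ of size $h\le Vn$ contributes
$$3Vr^\ell+(1+\mu)^h-1\le(1+\mu)^h\,Vu,\qquad u:=3r^\ell+n\mu .$$
The total weight is thus at most
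$$4^s(Vu)^s(1+3r^\ell)^v(1+\mu)^{vn}\le\big(4Vu\,e^{V^3u}\big)^s .$$
By (II.1) and (II.4), $u\le3\theta/(125V^{10})$. Hence $e^{V^3u}\le e^{0.012}<25/24$, and $4Vu\,e^{V^3u}\le\theta/(10V^9)$. ∎

## III. Randomized response and quantum differential privacy

We now turn the expansion into a protocol, built from the following channels.

**Definition III.1.** A *randomizer of bias* $\eta\in[0,1]$ on a set $X$ of qubits is a channel
$$\mathcal R_X(\rho)=2^{-|X|}\big(\operatorname{Tr}(\rho)\,\mathbb 1+\eta\operatorname{Tr}(B\rho)\,A\big),$$
where $A,B$ are Hermitian operators on $X$ of operator norm at most one, and $\operatorname{Tr}A=0$.

This channel measures the POVM $\{(\mathbb 1\pm B)/2\}$ and flips the outcome with probability $(1-\eta)/2$. It then prepares $2^{-|X|}(\mathbb 1\pm A)$ according to the result. Its kernel is $\mathbb 1+\eta B\otimes A$.

**Theorem III.2.** *Let $\mathcal A$ be an $(r,\beta)$-noisy circuit of depth $n$ on any number of qubits, with light cones bounded by $V$. Suppose that $\theta$ in (II.1) is at most $\frac12$. Then there are a random family $\mathcal X$ of disjoint sets of qubits and random randomizers $\mathcal R_X$ of bias $\theta/|X|$, all independent of the input, such that*
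$$\mathcal A=\mathbb E\Big[\,\mathcal E_{[k]\setminus\bigcup\mathcal X}\otimes\bigotimes_{X\in\mathcal X}\mathcal R_X\Big].\tag{III.1}$$
*For every integer $s\ge0$, a given qubit lies in a set $X\in\mathcal X$ with $|X|>sV^3$ with probability at most $3^{-s}$.*

*Proof.* Put $\pi_I=(10V^6)^{-|I|}$ and $\lambda=1-1/(2V^3)$, so that $\lambda^{V^3}\ge\frac12$. By Lemma II.2, for every qubit $i$,
$$\sum_{I:\ i\in W(I)}\pi_I\lambda^{-|W(I)|}\le\sum_{t\ge1}\frac{V^3(eV^6)^{t-1}}{(5V^6)^t}=\frac1{(5-e)V^3}\le1-\lambda .$$
Lemma A.3 therefore provides a random compatible family $\mathcal P$ with $\Pr[\mathcal P\supseteq\mathcal Q]=\prod_{I\in\mathcal Q}\pi_I$ for every compatible $\mathcal Q$. Expanding the product and using (II.3),
$$\mathbb E\prod_{I\in\mathcal P}\Big(\mathbb 1+\frac{J_I}{\pi_I}\Big)=\sum_{\mathcal Q}\Pr[\mathcal P\supseteq\mathcal Q]\prod_{I\in\mathcal Q}\frac{J_I}{\pi_I}=J(\mathcal A).$$

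By Proposition II.4, $J_I/\pi_I$ has a decomposition of total weight at most
$$\Big(\frac\theta{V^3}\Big)^{|I|}\le\frac{\theta}{V^3|I|}\le\frac{\theta}{|W(I)|},$$
where we used $\theta\le\frac12$. Adding a term with $A=B=0$ if necessary, we see that $\mathbb 1+J_I/\pi_I$ is a convex combination of kernels of randomizers on $W(I)$ with bias $\theta/|W(I)|$.

Take $\mathcal X=\{W(I):I\in\mathcal P\}$ and, given $\mathcal P$, draw these randomizers independently. The two sides of (III.1) then have the same kernel.

Finally, $|W(I)|>sV^3$ forces $|I|>s$. The probability in the statement is thus at most $\sum_{t>s}V^3(eV^6)^{t-1}(10V^6)^{-t}\le3^{-s}$. ∎

In particular, with high probability all clusters have $O(V^3\log k)$ qubits. This is an exact percolation picture for arbitrary unital gates and arbitrarily weak noise.

**Corollary III.3.** *Under the assumptions of Theorem III.2, $\mathcal A$ is entanglement breaking.*

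*Proof.* Tensor products and mixtures of measure-and-prepare channels are measure-and-prepare. ∎

No entanglement can therefore be sent through the circuit, even with noiseless encoding and decoding on all $k$ qubits and with post-selection.

For privacy we allow the observer a reference system $R$. Given a channel $\mathcal B$ with $k$ input qubits, let $\epsilon(\mathcal B)\in[0,\infty]$ be the least $\epsilon$ such that
$$(\mathcal B\otimes\mathrm{id}_R)(\rho)\le e^\epsilon(\mathcal B\otimes\mathrm{id}_R)(\sigma)$$
for all $R$ and all states with $\operatorname{Tr}_i\rho=\operatorname{Tr}_i\sigma$ for some $i\in[k]$. For trivial $R$, this inequality says that the hockey-stick divergence $E_{e^\epsilon}$ of the outputs vanishes, which is $(\epsilon,0)$-differential privacy [1].

**Theorem III.4.** *Under the assumptions of Theorem III.2, every channel $\mathcal B$ satisfies*
$$\epsilon(\mathcal B\circ\mathcal A)\le3\theta\min\{1,\epsilon(\mathcal B)\}.$$
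*In particular, $\epsilon(\mathcal A)\le3\theta$.*

*Proof.* Operator inequalities survive averaging, so it suffices to treat one product channel $\mathcal F$ in (III.1). We omit $\mathrm{id}_R$. Let $\operatorname{Tr}_i\rho=\operatorname{Tr}_i\sigma$. If $i$ lies in no cluster, then $\mathcal F(\rho)=\mathcal F(\sigma)$.

Otherwise let $X$ be the cluster containing $i$, and write $\mathcal F=\mathcal R_X\otimes\mathcal G$. Define
$$\omega_\pm=\mathcal G\Big(\operatorname{Tr}_X\tfrac{\mathbb 1\pm B}2\,\rho\Big)\ge0,\qquad\omega=\omega_++\omega_-=\mathcal G(\operatorname{Tr}_X\rho).$$
Then
$$2^{|X|}\mathcal F(\rho)=\mathbb 1\otimes\omega+\frac\theta{|X|}\,A\otimes(\omega_+-\omega_-).$$

For any $\omega'\ge0$, depolarizing the qubits of $X$ one at a time takes $(\mathbb 1\mp A)\otimes\omega'$ to $\mathbb 1\otimes\omega'$ in $|X|$ steps between neighbours. Hence $\mathcal B((\mathbb 1\mp A)\otimes\omega')\ge e^{-|X|\epsilon(\mathcal B)}\mathcal B(\mathbb 1\otimes\omega')$, and so
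$$\pm\mathcal B(A\otimes\omega')\le\min\{1,|X|\epsilon(\mathcal B)\}\,\mathcal B(\mathbb 1\otimes\omega').$$

Apply this to $\omega_+$ and $\omega_-$. With $x=\theta\min\{1,\epsilon(\mathcal B)\}$ and $Y=2^{-|X|}\mathcal B(\mathbb 1\otimes\omega)$, we get
$$(1-x)Y\le\mathcal B\mathcal F(\rho)\le(1+x)Y .$$
The operator $Y$ is the same for $\sigma$, because $\operatorname{Tr}_X\rho=\operatorname{Tr}_X\sigma$. The claim follows from $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le\frac12$. ∎

Thus $3\theta$ acts as a contraction coefficient for the parameter $\epsilon$ itself.

## IV. Applications to specific architectures and noise models

Throughout this section $r=1-p$.

### A. Local noise on a lattice

A *$d$-dimensional circuit* has its qubits on a finite subset of $\mathbb Z^d$, and its gates have diameter at most one in the maximum norm. Its light cones are bounded by $V=(2n+1)^d$. For unital noise, Theorem III.4 gives
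$$\epsilon(\mathcal A)\le375\,(2n+1)^{16d}(1-p)^{n-2}\tag{IV.1}$$
whenever the right-hand side is at most $\frac32$. For non-unital noise we apply the theorem repeatedly.

**Corollary IV.1.** *For every $d$ there is a constant $C$ with the following property. Let $0<p\le\frac12$ and $\beta\le p^C$. Every $d$-dimensional $(1-p,\beta)$-noisy circuit of depth $n\ge Cp^{-1}\log(1/p)$ is entanglement breaking and satisfies*
$$\epsilon(\mathcal A)\le e^{-pn/C}.$$

*Proof.* Let $n_0=\lceil cp^{-1}\log(1/p)\rceil$ with $c\ge1$. Then $n_0\le2cp^{-1}\log(1/p)\le2cp^{-2}$ and $r^{n_0-2}\le4p^c$. Any $n_0$ consecutive layers therefore have
$$3\theta\le1500\,(5c)^{16d}\,p^{-32d}\big(p^c+cp^{-2}\beta\big).$$
Since $p\le\frac12$, we can choose $c$ and then $C\ge4c$, depending only on $d$, so that this is at most $p$.

Cut $\mathcal A$ into $\lfloor n/n_0\rfloor\ge1$ blocks of depth $n_0$, followed by a remainder. The first block is entanglement breaking, and hence so is $\mathcal A$. Applying Theorem III.4 from the last block to the first gives
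$$\epsilon(\mathcal A)\le p^{\lfloor n/n_0\rfloor}\le p^{n/(2n_0)}\le e^{-pn/(4c)}.\qquad∎$$

Some restriction on $\beta$ is necessary. Consider noise that replaces a qubit, with probability $p$, by a thermal state of polarization $a$, so that $\beta=pa$. Ben-Or, Gottesman and Hassidim [8] showed that for fixed $a>0$ and small enough $p$, such noise can cool ancillas and sustain fault-tolerant computation in two dimensions. Corollary IV.1 covers the opposite order of limits. For fixed $p$ there is a finite temperature above which no lattice circuit stores a qubit for more than a constant time.

For unital noise, the argument for (IV.1) only needs $V^{16}r^n\to0$. Privacy and entanglement breaking at constant depth therefore hold, at every noise rate, on any interaction graph of uniformly subexponential growth.

### B. The optimal depth

The following example shows that both logarithms in the privacy depth are needed.

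**Proposition IV.2.** *For depolarizing noise with $0<p\le\frac13$ and every $n\ge1$, there is a one-dimensional circuit of depth $n$ with*
$$e^{\epsilon(\mathcal A)}-1\ge\frac1{110}\min\Big\{1,\frac{r^n}{\sqrt p}\Big\}.$$

*Proof.* We use $r\ge4^{-p}$. Let $h=\lfloor\min\{p^{-1/2},r^{-n}\}\rfloor$. Then $h\le n+1$. This is clear if $n\ge p^{-1/2}$. Otherwise $pn\le1$, and $r^{-n}\le4^{pn}\le1+3pn\le1+n$.

Take $h$ qubits. In layer $t<h$ apply a CNOT from qubit $t$ to qubit $t+1$, and let all other gates be identities. On the neighbouring inputs $|00\dots0\rangle$ and $|10\dots0\rangle$ the evolution is classical.

Write bits as signs, and let $z=\pm1$ be the first input. Each noise channel multiplies its bit by an independent sign of mean $r$. The $i$-th output is $z\xi_i$, where $\xi_i$ is the product of the $n$ noise signs of qubit $i$ and $(i-1)(i-2)/2$ inherited ones. Hence
$$\mathbb E\,\xi_i\ge r^{n+h^2/2}\ge r^n/2 .$$
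Signs from layers $t\ge h$ are never inherited. For every $S\subseteq[h]$ this gives
$$0\le\mathbb E\prod_{i\in S}\xi_i\le r^{(n-h+1)|S|}\le(4r^n)^{|S|}.$$

The all-zero outcome has probability $q_z=2^{-h}\sum_Sz^{|S|}\,\mathbb E\prod_{i\in S}\xi_i$. It follows that $q_+-q_-\ge2^{-h}hr^n$ and $q_-\le2^{-h}(1+4r^n)^h\le2^{-h}e^4$. We conclude using $hr^n\ge\frac12\min\{1,r^n/\sqrt p\}$ and $2e^4<110$. ∎

**Corollary IV.3.** *Let $n_\star$ be the least depth from which every $d$-dimensional circuit with depolarizing noise $p$, on any number of qubits, is $(\epsilon,0)$-differentially private. For $0<p\le\frac13$ and $0<\epsilon\le\frac1{200}$,*
$$n_\star=\Theta\Big(\frac1p\log\frac1{p\epsilon}\Big),$$
*with constants depending only on $d$. For fixed $p$ and $\epsilon\to0$,*
$$n_\star=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/r)} .$$

*Proof.* The upper bounds follow from Corollary IV.1 and (IV.1). Proposition IV.2, whose proof uses no reference system, shows that $r^{n_\star}\le111\,\epsilon\sqrt p$. This gives both lower bounds. ∎

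Circuits can still be useful at this depth. For example, encode $k$ bits in the computational basis, apply only identity gates, and measure. Rescaling the empirical mean estimates the fraction of ones with standard deviation at most $r^{-n}/(2\sqrt k)$. This remains small up to depths of order $p^{-1}\log k$.

On a lattice, the ratio between the depth at which all circuits are useless and the depth at which all are private thus diverges with $k$. By Corollary IV.1, the information that survives in most of this window is classical.

### C. Unrestricted connectivity

For unital noise and arbitrary unital layers, taking $V=k$ gives $\epsilon(\mathcal A)\le375k^{16}r^{n-2}$ whenever this is at most $\frac32$. Any two $k$-qubit states are joined by $2k$ steps between neighbours, through the maximally mixed state. Depth $O(p^{-1}\log(k/\epsilon))$ therefore gives pure privacy for every neighbouring relation on $k$-qubit states, including the trace distance relation of [1].

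The factor $\log k$ cannot be removed, even for three-qubit gates and $\delta>0$. The construction combines ancilla purification from [7] with the second-moment method for broadcasting on trees [19].

**Proposition IV.4.** *Consider depolarizing noise with $p\le\frac1{100}$. Let $h=\lfloor\log_6k\rfloor$ and suppose $r^{2n}\ge13\,(2/3)^h$. Then some depth-$n$ circuit on $k$ qubits, with unitary gates on at most three qubits, is not $(\epsilon,\delta)$-differentially private for any parameters with $e^\epsilon+3\delta<2$.*

*Proof.* We again write bits as signs. One data bit equals $z=\pm1$, and the others form a reservoir initialized to $+1$.

In each of the first $h$ layers, every data bit is copied by a CNOT into a reservoir bit, which becomes a data bit. The reservoir bits needed later are grouped in triples. A reversible gate writes the majority of each triple into one bit, and only that bit stays in the reservoir. This uses $1+\sum_{t=1}^h6^{t-1}\le k$ qubits. Later layers are idle.

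The reservoir bits stay independent of each other and of the data. Their mean evolves by $a\mapsto r(3a-a^3)/2$ and so stays at least $0.9$. In each copying layer, a data bit therefore produces two bits, each equal to it times an independent sign of mean at least $0.89$.

Let $M$ be the sum of the final data bits, rescaled to have mean $z$. Each copying layer multiplies the conditional mean of the sum by a deterministic factor of at least $1.78$, and layer $t$ has conditional variance at most $0.21\cdot2^t$. The idle layers multiply the mean by at least $r^n$ and have conditional variance at most $2^h$. Since $2/1.78^2<2/3$,
$$\operatorname{Var}M\le0.21\sum_{t\ge1}(2/3)^t+(2/3)^hr^{-2n}\le\tfrac12 .$$
If $n<h$, we stop after $n$ layers and the same bound holds.

By Cantelli's inequality, the event $M>0$ has probability at least $\frac23$ for $z=1$ and at most $\frac13$ for $z=-1$. Privacy would require $\frac23\le e^\epsilon/3+\delta$. ∎

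## V. Conclusions

A noisy circuit with unital gates becomes a randomized response protocol at a depth logarithmic in its light cones. On a lattice this gives pure differential privacy and exact entanglement breaking at constant depth, while classical statistics of the input survive to depth of order $p^{-1}\log k$. With unrestricted connectivity and weak noise, worst-case privacy needs that larger depth as well.

We have not optimized the exponent $16$ in (II.1), so our constants are large, and its optimal value is open. We proved that the lattice depth is optimal for privacy, but not for entanglement breaking. It would also be interesting to extend the normal form to continuous-time dynamics, where light cones are only approximate.

## Appendix: Some lemmas

The following three results are known.

**Lemma A.1** ([20], [21]). *For $0<r<1$, $2\le q\le1+r^{-2}$ and every operator $O$ on $v$ qubits,*
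$$\|\mathcal D_{1-r}^{\otimes v}(O)\|_q\le\|O\|_2 .$$

The statement in [20] is for Hermitian $O$. It extends to all operators because the induced norms of a completely positive map are attained on Hermitian inputs [22].

**Lemma A.2** ([23]). *In a graph of maximum degree at most $\Delta\ge1$, a given vertex lies in at most $(e\Delta)^{s-1}$ connected sets of $s$ vertices.*

The last lemma is Shearer's construction [13] under a standard convergence condition for polymer models, see [14]. We include the usual inductive proof.

**Lemma A.3.** *Consider finitely many polymers $I$, with nonempty sets $W(I)\subseteq[k]$ and weights $\pi_I>0$. Suppose that for some $0<\lambda<1$ and every $i\in[k]$,*
$$\sum_{I:\ i\in W(I)}\pi_I\lambda^{-|W(I)|}\le1-\lambda .$$
*Then there is a random compatible family $\mathcal P$ with $\Pr[\mathcal P\supseteq\mathcal Q]=\prod_{I\in\mathcal Q}\pi_I$ for every compatible $\mathcal Q$.*

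*Proof.* All families below are compatible. Write $\pi(\mathcal Q)=\prod_{I\in\mathcal Q}\pi_I$ and $W(\mathcal Q)=\bigcup_{I\in\mathcal Q}W(I)$. For $\Lambda\subseteq[k]$ let
$$Z_\Lambda=\sum_{\mathcal Q:\ W(\mathcal Q)\subseteq\Lambda}(-1)^{|\mathcal Q|}\pi(\mathcal Q).$$

We show by induction on $|\Lambda|$, starting from $Z_\emptyset=1$, that $Z_\Lambda\ge\lambda Z_{\Lambda\setminus i}>0$ for all $i\in\Lambda$. If $i\in W(I)\subseteq\Lambda$, the induction hypothesis gives $Z_{\Lambda\setminus W(I)}\le\lambda^{-|W(I)|}Z_{\Lambda\setminus i}$. Therefore
$$Z_\Lambda=Z_{\Lambda\setminus i}-\sum_{I:\ i\in W(I)\subseteq\Lambda}\pi_IZ_{\Lambda\setminus W(I)}\ge\lambda Z_{\Lambda\setminus i}.$$

Now set $\Pr[\mathcal P]=\pi(\mathcal P)Z_{[k]\setminus W(\mathcal P)}>0$. Expanding $Z$ gives
$$\sum_{\mathcal P\supseteq\mathcal Q}\Pr[\mathcal P]=\sum_{\mathcal S\supseteq\mathcal Q}\pi(\mathcal S)\sum_{\mathcal Q\subseteq\mathcal P\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal P|}=\pi(\mathcal Q).$$
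The case $\mathcal Q=\emptyset$ shows that the probabilities sum to one. ∎
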